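# The Cost of Choosing Local Bandwidths in High-Dimensional Simulation Metamodeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Moving Least Squares (MLS) regression predicts a response surface from a window of design points whose shape is chosen separately at each prediction point. An oracle that knows the response can pick the window with the best bound on bias and variance. We ask how many simulation runs a real procedure needs in order to attain the bound that the oracle has with $n$ runs. For local linear fits and sub-Gaussian noise of known scale, the answer in high dimension is about $n^2$.

With one bandwidth for each of $d$ coordinates, a max–min combination of MLS predictors matches the oracle at every point, for every bounded response, with $O(n^2d^2\log(2nd))$ runs. When $d\ge 2\log_2 n$, every procedure with this guarantee needs at least of order $n^2/(d\log n)$ runs, even if it is sequential and the response is smooth and monotone. If errors are only averaged over the design space, and also $d=n^{o(1)}$, then $n^{1.16}$ runs are still too few. For $3\le d\le n$ and large $n$, we determine the logarithm of the pointwise overhead up to a constant factor.

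With full bandwidth matrices, interior prediction points and possibly discontinuous responses, the overhead is polynomial in every fixed dimension $d\ge7$. The exponent of the budget then lies between $2-8/(d+2)$ and $2$. All results concern simulation effort, not computing time.

## 1 Introduction

A simulation metamodel is built before anyone knows which scenarios will be of interest. When a scenario has many factors, no affordable design is dense in all directions. A local method must therefore use windows that are narrow where the response bends and wide where it does not. These directions change from one scenario to another, and they have to be learned from the simulation output.

Salemi et al. [2014] developed this approach for MLS regression and applied it in up to 75 dimensions, with no assumption of sparsity. At each prediction point they estimate second derivatives and select one bandwidth per coordinate, using the error expansion of Ruppert and Wand [1994]. Their predictions usually improved a great deal when the true derivatives were supplied, and they closed by calling for better derivative estimates. This raises a more basic question. Can any procedure choose local bandwidths nearly as well as someone who knows the response?

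Existing theory suggests that it can. For nested windows, the best one can be matched up to a logarithmic factor [Lepski, 1990, Goldenshluger and Nemirovski, 1997, Nemirovski, 2000]; see Chatterjee et al. [2024] for a recent one-dimensional treatment. The best anisotropic dyadic partition can be matched in the same sense [Donoho, 1997]. Coordinatewise bandwidths can be selected when a few variables are relevant throughout the design space [Lafferty and Wasserman, 2008]. The closest results are the anisotropic selection rules of Kerkyacharian et al. [2001] and Goldenshluger and Lepski [2008], which lose logarithmic factors in fixed dimension. They compare two bandwidths through an enlarged kernel, so their bias terms depend on the response outside the window under consideration. They do not compete with a window that is good only where it sits.

In this paper, we show that the answer is negative in high dimension, and we determine the loss. Our benchmark is the best bias–variance bound over all windows at the prediction point, with bias measured inside the window. The variance term of that bound is inversely proportional to the volume of the window. We prove that a procedure without the oracle can attain the same bound with the *square* of the volume, up to a factor $d^2\log N$ in its budget $N$. We also prove that the square cannot be improved once $d$ is at least about twice the binary logarithm of the inverse volume. This lower bound covers every metamodeling technique and every sequential design.

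The table gives the budget needed to match an oracle that has $n$ runs, for large $n$.

| Bandwidth matrix | Dimension | Error measured | Budget |
|---|---|---|---|
| diagonal | $d\ge2\log_2n$ | at every point | $n^2$, up to powers of $d$ and $\log n$ |
| diagonal | $2\log_2n\le d\le n^{o(1)}$ | on average over $[0,1]^d$ | between $n^{1.16}$ and $n^{2+o(1)}$ |
| diagonal | $3\le d\le n$ | at every point | $n\exp\{\Theta(d\log(1+\log_2n/d))\}$ |
| full | fixed $d\ge7$ | on average over $[0.1,0.9]^d$ | between orders $n^{2-8/(d+2)}$ and $n^2\log n$ |

These are worst-case statements. They do not say that the queueing examples of Salemi et al. [2014] are hard instances. Our oracle also differs from theirs: it knows the response across the window, as an error bound requires, and not only its derivatives at one point.

Several ingredients come from elsewhere. Auxiliary estimators indexed by pairs of bandwidths are used in the anisotropic rules cited above, and max–min formulas are familiar from isotonic regression [Deng and Zhang, 2020]. Our first hard family is built from monotone Boolean functions that are arbitrary on the middle layer [Gilbert, 1954]. Its windows correspond to certificates in query complexity [Buhrman and de Wolf, 2002]. Our sequential procedure adapts the elimination tournament of Mahalanabis and Štefankovič [2008]. The testing argument for full matrices is the standard one for smooth boundaries [Korostelev and Tsybakov, 1993, Castro and Nowak, 2008]. The new point there is that the oracle beats this bound when the boundary is a saddle.

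Section 2 describes the experiments we allow, and Section 3 defines the benchmark. Section 4 presents our procedures. The results are stated and discussed in Section 5 and proved in the appendix.

## 2 Experiment Design

The design space is $\mathbb X=[0,1]^d$, and the response surface $y:\mathbb X\to\mathbb R$ is bounded and measurable. A run at $\mathbf x$ returns $y(\mathbf x)+\xi$, where, conditionally on $\mathbf x$ and all earlier runs,

$$\mathrm E\,e^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R .$$

The bound $\sigma>0$ is known, and the variance may depend on $\mathbf x$. All lower bounds use independent $N(0,\sigma^2)$ noise.

A *procedure with budget $N$* makes at most $N$ runs, counting replications. It may randomize, and it may choose each design point after seeing the earlier outputs. It then returns a metamodel $\hat y$, and no runs are made after the prediction point is revealed. We write

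$$\mathrm{MSE}(\mathbf x)=\mathrm E\big(\hat y(\mathbf x)-y(\mathbf x)\big)^2 .$$

The volume of a set $V$ is $|V|$. The letters $c$ and $C$ denote positive constants, which are absolute unless we say otherwise.

## 3 Local Smoothing Approaches

### 3.1 Moving Least Squares Regression

A symmetric positive definite bandwidth matrix $\mathbf H$ defines the *window at $\mathbf x$*

$$W=\{\mathbf z\in\mathbb X:\ \|\mathbf H^{-1/2}(\mathbf z-\mathbf x)\|_\infty\le1\}.$$

In the *diagonal case*, $\mathbf H=\mathrm{diag}(h_1^2,\dots,h_d^2)$ with $0<h_i\le1$. These are the windows of Salemi et al. [2014]. In the *full case*, $\mathbf H$ is unrestricted, and we consider prediction points in $\mathbb X_1=[0.1,0.9]^d$, as their experiments do.

For a convex set $V\ni\mathbf x$, let $\hat y_V(\mathbf x)$ be the value at $\mathbf x$ of the affine least squares fit to the runs in $V$. We use equal weights. With $P$ ranging over affine functions and $\|P\|_V^2=|V|^{-1}\int_VP^2$, define

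$$\mathcal E(V)=\min_P\sup_V|y-P|,\qquad \Psi(V)=\max_{P\ne0}\frac{P(\mathbf x)^2}{\|P\|_V^2}.$$

The first quantity controls the bias. For smooth $y$ and a diagonal window, Taylor's theorem gives $\mathcal E(W)\le\frac12\sum_{i,j}h_ih_j\sup_W|\partial_i\partial_jy|$.

The second is the leverage of the prediction point, and it is always at least one. If $V$ is a box and $\mathbf u\in[-1,1]^d$ is the position of $\mathbf x$ after rescaling $V$ to $[-1,1]^d$, then

$$\Psi(V)=1+3\|\mathbf u\|_2^2\le4d. \tag{1}$$

### 3.2 The Ideal Window

A uniform design of $n$ runs puts about $n|W|$ of them in $W$. We define the *ideal risk* by

$$r_n(\mathbf x)=\inf\left\{\Psi(W)\left[\mathcal E(W)^2+\frac{\sigma^2}{n|W|}\right]:\ W\text{ a window at }\mathbf x,\ n|W|\ge1\right\}. \tag{2}$$

This is the anisotropic version of the benchmark of Goldenshluger and Nemirovski [1997]. Its two terms correspond to those in Theorem 5.1 of Salemi et al. [2014].

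An oracle can attain it. Put

$$\kappa=C_0d^2\log(2N),$$

where $C_0$ is a sufficiently large absolute constant. By Lemma A.2, for $N\ge\kappa$ there is a design of $N$ points on which MLS with the oracle's window has $\mathrm{MSE}(\mathbf x)\le Cr_{N/\kappa}(\mathbf x)$.

We also need the same expression with the volume squared:

$$\tilde r_n(\mathbf x)=\inf\left\{\Psi(W)\left[\mathcal E(W)^2+\frac{\sigma^2}{n|W|^2}\right]:\ W\text{ a window at }\mathbf x,\ n|W|^2\ge1\right\}.$$

If $n|W|\ge1$, then $n^2|W|^2\ge n|W|$. Hence

$$\tilde r_{n^2}(\mathbf x)\le r_n(\mathbf x). \tag{3}$$

## 4 Max–Min Procedure

Let $D=1$ in the diagonal case and $D=40^d$ in the full case. Set $N'=N/(D\kappa)$ and assume that $N'\ge1$. The steps are as follows.

1. Make one run at each point of the design in Lemma A.2. An independent uniform sample is such a design with probability at least $1/2$.

2. For each prediction point $\mathbf x$:

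   (a) Call a window $W$ at $\mathbf x$ admissible if $N'|W|^2\ge1$, and give it the margin
   $$s(W)=\frac{8\sigma\sqrt{D\Psi(W)}}{\sqrt{N'}\,|W|}.$$

   (b) With $W$ and $W'$ ranging over admissible windows, predict
   $$\hat y(\mathbf x)=\sup_W\ \inf_{W'}\ \big\{\hat y_{W\cap W'}(\mathbf x)-s(W)+s(W')\big\}. \tag{4}$$

### 4.1 Intersections of Windows

The procedure estimates no derivatives. If either window in (4) has small bias, then so does the intersection. The maximizing side can therefore use the ideal window to keep the prediction from being too low, and the minimizing side can use it to keep the prediction from being too high.

The cost lies in the volume of the intersection. For nested windows, the intersection is simply the smaller window. Two windows that are narrow in different coordinates may meet in a set of volume only $|W||W'|$.

### 4.2 A Sequential Modification

In low dimension it is cheaper to simulate only where two fits disagree. The following procedure targets $r_n$ in the diagonal case. Let $L=\log_2n$, $l^*=\lceil L\rceil+2d$ and $\kappa_1=C_1(d+L)$, where $C_1$ is a large absolute constant.

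**Elimination Procedure.** For each $l=0,\dots,l^*$, carry out Steps 1–3. Each simulated site receives $R_l=\lceil\kappa_14^dn2^{-l}\rceil$ replications.

1. For every closed dyadic box $B$ of volume $2^{-l}$, simulate at its $2^d$ corners. Let $P_B$ be an affine function with the smallest maximum deviation from the sample means. Declare all these boxes active.

2. While two active boxes intersect, find distinct active $B,B'$ and $\mathbf z\in B\cap B'$ that maximize $|P_B(\mathbf z)-P_{B'}(\mathbf z)|$. Simulate at $\mathbf z$ and deactivate the box whose fit is farther from the sample mean, breaking ties arbitrarily.

3. Set $\hat y_l(\mathbf x)=P_B(\mathbf x)$, where $B$ is the box containing $\mathbf x$ that stayed active longest.

Finally, with $t_l=\sigma\sqrt{2^l/(4^dn)}$, predict

$$\hat y(\mathbf x)=\max_l\min_{l'}\big\{\hat y_{\max(l,l')}(\mathbf x)-8t_l+8t_{l'}\big\}.$$

## 5 Error Analysis

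We first bound the error of the max–min predictor. We then show that the bound cannot be improved in high dimension, and we examine the effects of dimension and of off-diagonal bandwidths.

### 5.1 Approximation Error

**Theorem 5.1.** *Suppose that $N'\ge1$. For every bounded response, the predictor (4) satisfies*

$$\mathrm{MSE}(\mathbf x)\le CD\,\tilde r_{N'}(\mathbf x).$$

*This holds for every $\mathbf x\in\mathbb X$ in the diagonal case and every $\mathbf x\in\mathbb X_1$ in the full case. In particular, for $n\ge1$:*

*(a) in the diagonal case, $Cn^2d^2\log(2nd)$ runs give $\mathrm{MSE}(\mathbf x)\le Cr_n(\mathbf x)$;*

*(b) in the full case, $C_dn^2\log(2n)$ runs give $\mathrm{MSE}(\mathbf x)\le C_dr_n(\mathbf x)$, where $C_d$ depends only on $d$.*

### 5.2 Lower Bounds in High Dimension

Sections 5.2 and 5.3 concern the diagonal case. Let $\mathbb X_0=([0,\frac14]\cup[\frac34,1])^d$ be the set of scenarios in which every factor is either low or high, and let $\pi_0$ be the uniform distribution on $\mathbb X_0$.

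**Theorem 5.2.** *Let $k$ be an integer with $1\le k\le d/2$, and let $N\ge1$. There is a finite family of infinitely differentiable, coordinatewise nondecreasing responses, with values in $[0,\sigma2^k/\sqrt N]$, that has the following properties.*

*(a) For each member and each $\mathbf x\in\mathbb X_0$, the response is constant on some diagonal window at $\mathbf x$ of volume at least $2^{-k-2}$.*

*(b) Every procedure with budget $N$ has, for some member,*

$$\int\mathrm{MSE}\,d\pi_0\ \ge\ \frac{\sigma^24^k}{32\,kN}.$$

Thus windows of volume $v$ and zero bias may be available at all of these prediction points, while the error remains of order $\sigma^2/(Nv^2)$, up to a logarithm. The responses are scaled reliability functions of monotone systems with $2k$ independent components.

The effect is large at equal budgets. Take $N=n\ge16$, $d\ge\log_2n$ and $k=\lfloor\frac12\log_2n\rfloor$. The responses lie in $[0,\sigma]$, and the ideal risk on $\mathbb X_0$ is at most $16d\sigma^2/\sqrt n$. Yet every procedure has average error at least $\sigma^2/(64\log_2n)$ on one of them.

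Fix a constant $A\ge A_0$, where $A_0$ is a sufficiently large absolute constant. Let $N^*(n,d)$ be the smallest budget with which some procedure guarantees $\mathrm{MSE}(\mathbf x)\le Ar_n(\mathbf x)$ for every bounded response and every $\mathbf x\in\mathbb X$.

For $\beta>0$, let $\mathcal F_\beta$ be the class of responses with the following property: for each $\mathbf x\in\mathbb X_0$ and $v\in(0,1]$, some window at $\mathbf x$ has $|W|\ge v$ and $\mathcal E(W)\le v^\beta$.

**Corollary 5.3.** *(a) If $n\ge8$ and $d\ge2\log_2n$, then*

$$\frac{c\,n^2}{A\,d\log n}\le N^*(n,d)\le Cn^2d^2\log(2nd).$$

*(b) Fix $\beta$ and $\sigma$. Let $N$ be large, with $N\ge\kappa$ and $d\ge2\log_2N$. Up to factors polynomial in $d$ and $\log N$, the ideal risk $r_N$ on $\mathbb X_0$ is at most $N^{-2\beta/(2\beta+1)}$ throughout $\mathcal F_\beta$, whereas the minimax value of $\int\mathrm{MSE}\,d\pi_0$ over $\mathcal F_\beta$ is $N^{-2\beta/(2\beta+2)}$.*

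The exponent $\beta=2/q$ is the one that bounded second derivatives in $q$ variables would give. For this value the two rates are $N^{-4/(4+q)}$ and $N^{-4/(4+2q)}$, so not knowing the windows doubles the effective dimension.

A polynomial loss remains when the prediction point is uniform on the whole design space.

**Theorem 5.4.** *Let $1\le\alpha<\log4/(\log2+\frac12)=1.16\ldots$. There is an $a>0$, depending only on $\alpha$, such that the following holds for all sufficiently large $n$ and all $d\ge2\log n$. There is a finite family of infinitely differentiable, coordinatewise nondecreasing responses with values in $[0,\sigma]$, each satisfying*

$$\int_{\mathbb X}r_n\le d\sigma^2n^{-a},$$

*such that every procedure with budget at most $n^\alpha$ has $\int_{\mathbb X}\mathrm{MSE}\ge\sigma^2/(32\sqrt{\log n})$ for some member.*

The construction loses exponent here because a centered window must be short when $\mathbf x$ is close to a place where the response changes.

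### 5.3 Dependence on the Dimension

**Theorem 5.5.** *Let $L=\log_2n$. If $n$ exceeds an absolute constant and $3\le d\le n$, then*

$$c\,d\log\Big(1+\frac Ld\Big)\ \le\ \log\frac{N^*(n,d)}n\ \le\ C\,d\log\Big(1+\frac Ld\Big).$$

*In this range, $N^*(n,d)=n^{1+o(1)}$ if and only if $d=o(\log n)$.*

The upper bound uses the Elimination Procedure when $d\le L$ and the predictor (4) otherwise. The lower bound uses piecewise constant responses.

### 5.4 Full Bandwidth Matrices

If windows may be tilted, the loss is polynomial even in fixed dimension. Let $\pi_1$ be the uniform distribution on $\mathbb X_1$.

**Theorem 5.6.** *Consider the full case with $d\ge3$, and put $m=\lfloor(d-1)/2\rfloor$. There is a class of $\{0,1\}$-valued responses, depending only on $d$, with the following properties for all $n,N\ge1$.*

*(a) Every member satisfies $\int r_n\,d\pi_1\le C_d(1+\sigma^2)\,n^{-2/(m+2)}$.*

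*(b) Every procedure with budget $N$ has $\int\mathrm{MSE}\,d\pi_1\ge c_dN^{-1/m}$ for some member.*

*Consequently, for fixed $d$ and $\sigma$, matching the average ideal risk up to a constant requires at least of order $n^{2m/(m+2)}$ runs.*

The exponent exceeds one when $d\ge7$, and it is at least $2-8/(d+2)$. By Theorem 5.1(b), order $n^2\log n$ runs suffice. Together with Theorem 5.5, this gives a statistical reason to prefer diagonal bandwidth matrices in fixed dimension. Their oracle can be matched with polylogarithmic overhead, whereas for $d\ge7$ the oracle for full matrices cannot.

## 6 Conclusion and Future Research

When the dimension is at least twice the binary logarithm of the budget, matching the ideal diagonal window at every point requires squaring the budget, up to factors polynomial in $d$ and $\log n$. A single-stage design attains this, and sequential design cannot improve the exponent. Better derivative estimates may help on particular models, but no estimation method removes the loss for all smooth monotone responses.

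We have not determined the exponent for diagonal windows and uniformly distributed prediction points, which lies between $1.16$ and $2$. The exact exponent for full matrices in a given dimension is also open. Finally, we know no efficient way to compute (4) when $d$ is large.

## A Appendix

**Lemma A.1.** *Suppose that numbers $T(a,a')$, $b(a)$, $s(a)$, $e$ and $y_0$ satisfy*

$$|T(a,a')-y_0|\le\min\{b(a),b(a')\}+s(a)+s(a')+e$$

*for all $a,a'$ in a nonempty set. Then $T^*=\sup_a\inf_{a'}\{T(a,a')-s(a)+s(a')\}$ satisfies*

$$|T^*-y_0|\le\inf_a\{b(a)+2s(a)\}+e.$$

*Proof.* Fix $a_0$. For every $a'$,
$$T(a_0,a')-s(a_0)+s(a')\ge y_0-b(a_0)-2s(a_0)-e,$$
which bounds $T^*$ from below. For every $a$,
$$T(a,a_0)-s(a)+s(a_0)\le y_0+b(a_0)+2s(a_0)+e,$$
which bounds it from above. □

**Lemma A.2.** *There is a design $\mathbf x_1,\dots,\mathbf x_N$ with the following property. For every response there is a random variable $\zeta\ge0$ with*

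$$\Pr(\zeta>t)\le e^{\kappa/16-\kappa t^2/8},\qquad \mathrm E(\zeta-1)_+^2\le e^{-\kappa/16}, \tag{5}$$

*such that, whenever $V$ is the intersection of $\mathbb X$ with at most $4d$ half-spaces, $N|V|\ge\kappa$ and $\mathbf x\in V$, the fit on $V$ is unique and*

$$|\hat y_V(\mathbf x)-y(\mathbf x)|\le\sqrt{\Psi(V)}\left[24\,\mathcal E(V)+16\sigma\zeta\sqrt{\frac{\kappa}{N|V|}}\right]. \tag{6}$$

*Proof.* Consider the sets $U=V\cap\{|P|\ge t\}$, with $P$ affine and $t\ge0$. By Sauer's lemma, half-spaces cut at most $(2N+1)^{d+1}$ subsets from $2N$ points. The sets $U$ therefore cut at most $S=(2N+1)^{(d+1)(4d+2)}$ subsets.

Let $\mu_N$ be the empirical measure of $N$ independent uniform points, and put $\delta^2=4\log(16S)/N$. The Vapnik–Chervonenkis relative deviation inequalities [Boucheron et al., 2005, Theorem 5.1] state that, with probability at least $1/2$, all $U$ satisfy

$$|U|-\mu_N(U)\le\delta\sqrt{|U|},\qquad \mu_N(U)-|U|\le\delta\sqrt{\mu_N(U)}.$$

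Fix such a design. Then $|U|/2\le\mu_N(U)\le2|U|$ whenever $|U|\ge4\delta^2$. For large $C_0$, this covers every $U$ with $N|U|\ge\kappa/2$.

Next, let $\|P\|_V=1$ and let $\mathbf Z$ be uniform on $V$. We claim that $\Pr(|P(\mathbf Z)|<\frac18)\le\frac12$. Let $\tau$ be the standard deviation of $P(\mathbf Z)$.

- If $\tau\ge\frac12$, then $P(\mathbf Z)$ has a log-concave density, which is at most $1/\tau$ [Lovász and Vempala, 2007, Lemma 5.5]. The claim follows.
- If $\tau<\frac12$, the mean exceeds $\sqrt3/2$ in absolute value, and Chebyshev's inequality gives the claim.

At least $N|V|/4$ design points in $V$ therefore have $|P|\ge\frac18$. By scaling, every affine $P$ satisfies

$$\sum_{\mathbf x_j\in V}P(\mathbf x_j)^2\ge\frac{N|V|}{256}\|P\|_V^2. \tag{7}$$

In particular, the fit is unique.

Write $y=P^*+\rho$ on $V$, with $P^*$ affine and $|\rho|\le\mathcal E(V)$. The fit is $P^*+P_\rho+P_\xi$, where the last two terms are the fits to $\rho$ and to the noise. Least squares is an orthogonal projection, and $V$ contains at most $2N|V|$ design points. So (7) gives $\|P_\rho\|_V\le\sqrt{512}\,\mathcal E(V)\le23\,\mathcal E(V)$.

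Define $\zeta$ by letting $\sigma^2\kappa\zeta^2$ be the maximum over $V$ of $\sum_{\mathbf x_j\in V}P_\xi(\mathbf x_j)^2$. Then (7) gives $\|P_\xi\|_V\le16\sigma\zeta\sqrt{\kappa/(N|V|)}$. The definition of $\Psi$ and the bound $|\rho(\mathbf x)|\le\mathcal E(V)$ now yield (6).

It remains to prove (5). At most $(N+1)^{4d(d+1)}$ projections occur, each of rank $d+1$. The unit sphere in the range of each has a $\frac12$-net of size at most $5^{d+1}$. The sub-Gaussian tail bound gives

$$\Pr(\zeta>t)\le(N+1)^{4d(d+1)}5^{d+1}e^{-\kappa t^2/8}\le e^{\kappa/16-\kappa t^2/8}.$$

Since $(1+t)^2\ge1+t^2$ and $\kappa\ge8$,
$$\mathrm E(\zeta-1)_+^2\le e^{-\kappa/16}\int_0^\infty2te^{-\kappa t^2/8}\,dt\le e^{-\kappa/16}.\qquad\square$$

**Lemma A.3.** *Every convex body $V\ni\mathbf x$ has $\Psi(V)\le4^{d+1}$. Any two windows at $\mathbf x$, where $\mathbf x\in\mathbb X_1$ in the full case, satisfy*

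$$|W\cap W'|\ge\frac{|W||W'|}D,\qquad \Psi(W\cap W')\le D\min\{\Psi(W),\Psi(W')\}.$$

*Proof.* Let $|P|$ attain its maximum $M$ over $V$ at $\mathbf z$. Then $|P|\ge M/2$ on $\mathbf z+\frac14(V-\mathbf z)$, so $\|P\|_V^2\ge4^{-d-1}M^2$. This proves the first statement.

In the diagonal case, $W\cap W'$ is the window with bandwidths $\min(h_i,h_i')$. Each of its sides is the shorter of two sides of length at most one, which gives the volume bound. For the leverage, suppose by symmetry that $x_i\le\frac12$. The quantity $|u_i|$ in (1) is zero for $h_i\le x_i$, equals $(h_i-x_i)/(h_i+x_i)$ for $x_i\le h_i\le1-x_i$, and is constant afterwards. Hence $\Psi$ is nondecreasing in each bandwidth.

In the full case, the leverage bound follows from $4^{d+1}\le40^d$. Put $K=\mathbf H^{1/2}[-1,1]^d\cap[-1,1]^d$, and define $K'$ likewise. Then
$$W-\mathbf x\subseteq K,\qquad W'-\mathbf x\subseteq K',\qquad (W\cap W')-\mathbf x\supseteq0.1\,(K\cap K').$$
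The convolution $1_K*1_{K'}$ is even and log-concave, so its maximum is its value $|K\cap K'|$ at the origin. It is supported in $[-2,2]^d$ and has integral $|K||K'|$. Thus $|K\cap K'|\ge4^{-d}|K||K'|$, and the volume bound follows. □

For a fixed procedure and Gaussian noise, let $\mathrm{TV}(y,y')$ and $\mathrm{KL}(y,y')$ be the total variation distance and the Kullback–Leibler divergence between the laws of the whole experiment under $y$ and $y'$. For $\theta\in\{0,1\}^M$, let $\theta^j$ denote $\theta$ with its $j$th entry flipped. The next lemma collects the standard two-point and Assouad arguments [Tsybakov, 2009] in sequential form.

**Lemma A.4.** *(a) The distance $\mathrm{TV}(y,y')$ is at most the probability, under $y$, that some run is made in $\{y\ne y'\}$. Moreover,*
$$\mathrm{KL}(y,y')=\frac1{2\sigma^2}\,\mathrm E_y\sum_j\big(y(\mathbf x_j)-y'(\mathbf x_j)\big)^2 .$$

*(b) If $|y(\mathbf x)-y'(\mathbf x)|=\varepsilon$, the average of $\mathrm{MSE}(\mathbf x)$ under $y$ and $y'$ is at least $\frac14\varepsilon^2(1-\mathrm{TV}(y,y'))$.*

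*(c) Let $U_1,\dots,U_M$ be disjoint sets of equal measure under a distribution $\pi$. Suppose that $|y_\theta-y_{\theta^j}|=\varepsilon$ on $U_j$, and that $M^{-1}\sum_j\mathrm{TV}(y_\theta,y_{\theta^j})\le\frac12$ for every $\theta$. Then some $y_\theta$ has $\int\mathrm{MSE}\,d\pi\ge\frac18\varepsilon^2\pi(\bigcup_jU_j)$.*

*Proof.* Run both experiments with the same noise and the same randomization. They coincide until a run is made in $\{y\ne y'\}$, which proves the first part of (a). The second part is the chain rule for the divergence.

For (b), every number $t$ satisfies $(t-y(\mathbf x))^2+(t-y'(\mathbf x))^2\ge\varepsilon^2/2$. Integrate this against the minimum of the two laws. For (c), apply (b) on $U_j$, sum over $j$ and average over $\theta$. □

### Proof of Theorem 5.1

*Proof.* Let $W$ and $W'$ be admissible. By Lemma A.3, $N|W\cap W'|\ge N/(DN')=\kappa$, so (6) applies to $W\cap W'$. Put $b(W)=24\sqrt{D\Psi(W)}\,\mathcal E(W)$. Since $\mathcal E$ does not increase when a set shrinks, (6) and Lemma A.3 give

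$$|\hat y_{W\cap W'}(\mathbf x)-y(\mathbf x)|\le\min\{b(W),b(W')\}+2\zeta\sqrt{s(W)s(W')}.$$

The last term is at most $s(W)+s(W')+e$, where $e=2(\zeta-1)_+\sup_Ws(W)$.

Every admissible window has $s(W)^2\le64D\sigma^24^{d+1}$. By (5), for large $C_0$,

$$\mathrm Ee^2\le256D\sigma^24^{d+1}e^{-\kappa/16}\le\frac{256D\sigma^2}N\le256D\,\tilde r_{N'}(\mathbf x).$$

Lemma A.1 now gives

$$\mathrm{MSE}(\mathbf x)\le3\inf_W\{b(W)^2+4s(W)^2\}+3\,\mathrm Ee^2\le CD\,\tilde r_{N'}(\mathbf x).$$

The budgets in (a) and (b) make $N'\ge n^2$, so (3) completes the proof. □

### Proof of Theorem 5.2

*Proof.* Let $0<\tau\le1/(8(k+1))$. Choose a smooth nondecreasing $\phi$ that equals $0$ on $[0,\frac12-\tau]$ and $1$ on $[\frac12+\tau,1]$. For $\mathbf z\in\{0,1\}^{2k}$, let $|\mathbf z|$ be its number of ones, and put

$$p_{\mathbf z}(\mathbf x)=\prod_{i=1}^{2k}\phi(x_i)^{z_i}\big(1-\phi(x_i)\big)^{1-z_i}.$$

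There are $M=\binom{2k}k\ge4^k/(2\sqrt k)$ vectors with $|\mathbf z|=k$. For $\theta\in\{0,1\}^M$ indexed by these vectors, define

$$F_\theta(\mathbf z)=\begin{cases}1,&|\mathbf z|>k,\\ \theta_{\mathbf z},&|\mathbf z|=k,\\ 0,&|\mathbf z|<k,\end{cases}\qquad y_\theta(\mathbf x)=\varepsilon\sum_{\mathbf z}p_{\mathbf z}(\mathbf x)F_\theta(\mathbf z).$$

Every $F_\theta$ is monotone, so $y_\theta$ is smooth and nondecreasing, with values in $[0,\varepsilon]$.

We first construct the windows. Suppose that $a_i=|x_i-\frac12|>\tau$ for all $i\le2k$. Let $\mathbf z$ be the pattern of $\mathbf x$, given by $z_i=1\{x_i>\frac12\}$. Consider the indices $i$ with $z_i=F_\theta(\mathbf z)$.

- If $|\mathbf z|=k$, there are exactly $k$ of them, and we let $S$ contain all of them.
- Otherwise there are at least $k+1$, and we let $S$ contain the first $k+1$.

In both cases, every $\mathbf z'$ that agrees with $\mathbf z$ on $S$ has $F_\theta(\mathbf z')=F_\theta(\mathbf z)$. Take $h_i=a_i-\tau$ for $i\in S$ and $h_i=1$ otherwise. Then $y_\theta$ is constant on the resulting window, and

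$$|W|=\prod_{i\in S}\min\big\{2(a_i-\tau),\ \tfrac12-\tau\big\}. \tag{8}$$

On $\mathbb X_0$ we have $a_i\ge\frac14$, so $|W|\ge2^{-k-1}(1-4\tau)^{k+1}\ge2^{-k-2}$. This proves (a).

Flipping $\theta_{\mathbf z}$ changes the response by $\pm\varepsilon p_{\mathbf z}$, and $\sum_{\mathbf z}p_{\mathbf z}^2\le1$. By Lemma A.4(a),
$$\sum_{|\mathbf z|=k}\mathrm{KL}(y_\theta,y_{\theta^{\mathbf z}})\le\frac{N\varepsilon^2}{2\sigma^2}.$$
If $N\varepsilon^2\le\sigma^2M$, the inequalities of Pinsker and Jensen show that the average total variation distance is at most $\frac12$.

Apply Lemma A.4(c) to the sets $U_{\mathbf z}$, $|\mathbf z|=k$, of points with pattern $\mathbf z$ and with $a_i>\tau$ for all $i\le 2k$. Whenever $N\varepsilon^2\le\sigma^2M$, we obtain

$$\max_\theta\int\mathrm{MSE}\,d\pi_0\ge\frac{\varepsilon^2M}{8\cdot4^k},\qquad \max_\theta\int_{\mathbb X}\mathrm{MSE}\ge\frac{\varepsilon^2M}{8\cdot4^k}(1-2\tau)^{2k}. \tag{9}$$

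Taking $\varepsilon^2=\sigma^2M/N$ in the first inequality proves (b). □

### Proof of Corollary 5.3

*Proof.* The upper bound in (a) is Theorem 5.1(a). For the lower bound, apply Theorem 5.2 with $k=\lfloor\log_2n\rfloor-2$. Its windows have $n|W|\ge1$, so $r_n\le4d\sigma^2$ on $\mathbb X_0$ by (1). Since $4^k\ge n^2/64$, a procedure with the required guarantee must satisfy $n^2/(2048kN)\le4Ad$.

For the upper bounds in (b), use $v=N^{-1/(2\beta+1)}$ in (2), and use $v=(N')^{-1/(2\beta+2)}$ in Theorem 5.1.

For the lower bound, let $k$ be the largest integer with $\sigma2^k/\sqrt N\le2^{-(k+2)\beta}$. For large $N$ we have $1\le k\le d/2$, and $2^k$ is of order $N^{1/(2\beta+2)}$. The family in Theorem 5.2 lies in $\mathcal F_\beta$: use its windows when $v\le2^{-k-2}$, and use $W=\mathbb X$ otherwise. Theorem 5.2(b) then gives a lower bound of order $N^{-2\beta/(2\beta+2)}/\log N$. □

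### Proof of Theorem 5.4

*Proof.* Put $\mu=\log2+\frac12$, and choose $\gamma>0$ with $\alpha(\mu+2\gamma)<\log4$. Use the family from the proof of Theorem 5.2 with

$$k=\Big\lfloor\frac{\log n}{\mu+2\gamma}\Big\rfloor,\qquad\tau=4^{-k-1},\qquad\varepsilon=\sigma.$$

For large $n$ we have $n^\alpha\le M$, so (9) applies. Since $(1-2\tau)^{2k}\ge\frac34$ and $k\le\log n$, it gives the stated lower bound.

To bound the ideal risk, fix $\theta$ and let $\mathbf x$ be uniform on $\mathbb X$. The probability that $a_i\le\tau$ for some $i\le2k$ is at most $k4^{-k}$. Condition on the opposite event and on the pattern, which determines $S$.

The factors in (8) are then independent and distributed as $(\frac12-\tau)\min\{2U,1\}$, with $U$ uniform on $[0,1]$. The variable $-\log\min\{2U,1\}$ has mean $\frac12$ and a finite moment generating function near zero. Also $|S|\le k+1$ and $(\frac12-\tau)^{k+1}\ge2^{-k-2}$. Chernoff's bound shows that

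$$|W|\ge e^{-(\mu+\gamma)k}$$

outside a set of volume at most $e^{-c'k}$, for large $k$, where $c'>0$ depends only on $\gamma$.

Where this inequality holds, $n|W|\ge e^{\gamma k}$ and so $r_n\le4d\sigma^2e^{-\gamma k}$. Elsewhere, the window $\mathbb X$ gives $r_n\le8d\sigma^2$. Integration proves the claim for a sufficiently small $a>0$. □

### Proof of Theorem 5.5

*Proof.* We begin with the upper bound, using the Elimination Procedure. There are $2^l\binom{l+d-1}{d-1}$ dyadic boxes of volume $2^{-l}$, and each accounts for at most $2^d+1$ sites. Since $R_l\le2\kappa_14^dn2^{-l}$, the total budget is at most

$$4\kappa_18^d\binom{\lceil L\rceil+3d}{d}\,n. \tag{10}$$

Let $\zeta$ be the smallest number such that every sample mean, at every level $l$, has error at most $\zeta t_l$. There are at most $e^{C(d+L)}$ sites. Condition on the past at each site and take a union bound. For large $C_1$, this shows that $\zeta$ satisfies (5) with $\kappa_1$ in place of $\kappa$, and hence that $\mathrm E(\zeta-1)_+^2\le1/n$.

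Fix a level $l$. At the corners of a box $B$, the fit $P_B$ is within $2\mathcal E(B)+2\zeta t_l$ of the best affine approximation to $y$. The difference is affine, so the same bound holds throughout $B$. Therefore

$$\sup_B|P_B-y|\le e_B:=3\mathcal E(B)+2\zeta t_l.$$

Suppose that $B\ni\mathbf x$ is not the box used in Step 3. Then $B$ was deactivated while that box was still active. At that moment $P_B$ was the farther of two fits from a sample mean, so the largest disagreement among active boxes was at most $2(e_B+\zeta t_l)$. It follows that every $B\ni\mathbf x$ at level $l$ satisfies

$$|\hat y_l(\mathbf x)-y(\mathbf x)|\le3e_B+2\zeta t_l=9\mathcal E(B)+8\zeta t_l.$$

Let $b(l)$ be the minimum of $9\mathcal E(B)$ over these boxes. It is nonincreasing in $l$, and $t_l\le\sqrt2\sigma$ for all $l\le l^*$. Lemma A.1 gives

$$|\hat y(\mathbf x)-y(\mathbf x)|\le\min_l\{b(l)+16t_l\}+16\sqrt2\,\sigma(\zeta-1)_+.$$

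Now take a window $W$ at $\mathbf x$ with $n|W|\ge1$. A dyadic box $B\ni\mathbf x$ whose $i$th side lies in $(h_i/2,h_i]$ for each $i$ is contained in $W$ and has $|B|\ge4^{-d}|W|$. Its level satisfies $l\le l^*$, $b(l)\le9\mathcal E(W)$ and $t_l^2\le\sigma^2/(n|W|)$. Since $r_n\ge\sigma^2/n$, we conclude that $\mathrm{MSE}(\mathbf x)\le Cr_n(\mathbf x)$.

For $d\le L$, (10) gives the asserted upper bound. For $L<d\le n$, Theorem 5.1(a) gives $\log(N^*/n)\le CL$, while $d\log(1+L/d)\ge L\log2$.

For the lower bound, we show that every integer $s$ with $2\le s\le\min(d-1,L/4)$ satisfies

$$N^*(n,d)\ge n\Big(\frac L{128s}\Big)^{s-1}. \tag{11}$$

Our responses depend only on $s+1$ coordinates, written $(\mathbf w,t)\in[0,1]^s\times[0,1]$. All other bandwidths are set to one.

Put $\Delta=\lfloor L/s\rfloor-1\ge L/(2s)$. Among the vectors $\mathbf j\in\{0,\dots,\Delta-1\}^s$, some $J\ge\Delta^{s-1}/s$ have the same coordinate sum $l$. Let $\mathcal B$ be the collection of all $J2^l$ dyadic boxes in $[0,1]^s$ whose sides are $2^{-j_1},\dots,2^{-j_s}$ for one of these vectors.

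For $B\in\mathcal B$, let $B^\circ$ be the concentric closed box with half the side lengths, and let $Q_B\subset B^\circ$ be the concentric closed cube of side $2^{-\Delta-1}$. Note that $|Q_B|\ge1/n$.

We claim that $Q_{B'}\cap B^\circ=\emptyset$ for $B'\ne B$. This is clear if the two boxes have the same shape. Otherwise $j_i'<j_i$ for some $i$. The $i$th coordinate of the center of $B'$ is then a multiple of $2^{-j_i}$, so it lies at distance at least $2^{-j_i}/4\ge2^{-\Delta-1}$ from the $i$th side of $B^\circ$. This proves the claim.

Divide $[0,1]$ into $\lfloor n2^{-s-l}\rfloor\ge n2^{-s-l-1}$ equal closed intervals $I$. Define $y_0=\varepsilon\,1\{\mathbf w\in\bigcup_BQ_B\}$, and obtain $y_{B,I}$ from $y_0$ by setting it to zero on the cell $Q_B\times I$. There are two relevant windows at the center of this cell:

- $y_0$ equals $\varepsilon$ on the window $Q_B\times[0,1]$;
- $y_{B,I}$ equals $0$ on the window $B^\circ\times I$, by the claim.

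Both have volume at least $1/n$. Hence $r_n\le4d\sigma^2$ at the center under either response.

There are at least $nJ2^{-s-1}$ cells, and each point lies in at most two. If $N\le nJ2^{-s-3}$, then under $y_0$ some cell receives a run with probability at most $\frac12$. By Lemma A.4(a) and (b), one of the two responses has $\mathrm{MSE}\ge\varepsilon^2/8$ at the center of that cell. For large $\varepsilon$, this violates the guarantee. Thus

$$N^*\ge nJ2^{-s-3}\ge\frac{n}{16s}\Big(\frac L{4s}\Big)^{s-1},$$

and (11) follows because $16s\le32^{s-1}$.

Finally, take $s=\min(d-1,\lfloor L/512\rfloor)$. If $s=d-1$, then (11) gives $\log(N^*/n)\ge c\,d\log(1+L/d)$ directly. Otherwise it gives $\log(N^*/n)\ge cL\ge c\,d\log(1+L/d)$. □

### Proof of Theorem 5.6

*Proof.* Constants in this proof may depend on $d$. Write the first $2m+1$ coordinates as $(\mathbf u,\mathbf w,t)$, with $\mathbf u,\mathbf w\in[0,1]^m$. Put $a=1/(4m)$ and

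$$G_0(\mathbf u,\mathbf w)=\tfrac12+a\big(\|\mathbf u\|_2^2-\|\mathbf w\|_2^2\big).$$

The class consists of the responses $y=1\{t>G(\mathbf u,\mathbf w)\}$, where $G=G_0+g$ and $g$ is twice continuously differentiable with
$$|g|\le0.1,\qquad\|\nabla g\|_2\le1,\qquad\|\nabla^2g\|_{\mathrm{op}}\le a.$$
For an increment $(\mathbf p,\mathbf q)$ of $(\mathbf u,\mathbf w)$, the first-order Taylor remainder $R$ of $G$ satisfies

$$-\tfrac32a\|\mathbf q\|_2^2\le R(\mathbf p,\mathbf q)\le\tfrac32a\|\mathbf p\|_2^2. \tag{12}$$

To prove (a), let $\mathbf x\in\mathbb X_1$ and $\eta=t-G(\mathbf u,\mathbf w)$, so that $|\eta|\le1$. If $\eta>0$, consider the increments $(\mathbf p,\mathbf q,v)$ of $(\mathbf u,\mathbf w,t)$ with

$$\|\mathbf p\|_\infty\le\sqrt\eta,\qquad\|\mathbf q\|_\infty\le1,\qquad\big|v-\nabla G(\mathbf u,\mathbf w)\cdot(\mathbf p,\mathbf q)\big|\le\eta/2.$$

Any remaining coordinate may change by at most one. By (12), every resulting point of $\mathbb X$ lies above the graph of $G$ by at least $\eta-\frac12\eta-\frac38\eta>0$. If $\eta<0$, exchange the roles of $\mathbf p$ and $\mathbf q$ and use the other half of (12).

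In both cases, $y$ is constant on $(\mathbf x+\mathbf A[-1,1]^d)\cap\mathbb X$, where $\|\mathbf A\|_{\mathrm{op}}\le C$ and $|\det\mathbf A|=\frac12|\eta|^{1+m/2}$. Take $\mathbf H=c^2\mathbf A\mathbf A^\top$ with $c$ small. By the polar decomposition, $\mathbf H^{1/2}[-1,1]^d$ lies inside both $\mathbf A[-1,1]^d$ and $[-0.1,0.1]^d$. Hence there is a window at $\mathbf x$ with

$$\mathcal E(W)=0,\qquad|W|\ge c_1|\eta|^{1+m/2}.$$

Let $\eta_0=(c_1n)^{-2/(m+2)}$. Use this window when $|\eta|\ge\eta_0$, and use $\mathbb X$ otherwise. Under $\pi_1$ the variable $\eta$ has a bounded density, and $\Psi\le4^{d+1}$. Therefore

$$\int r_n\,d\pi_1\le C(1+\sigma^2)\eta_0+C\sigma^2\int_{\eta_0}^\infty\Big(\frac{\eta_0}\eta\Big)^{1+m/2}d\eta\le C(1+\sigma^2)\eta_0.$$

To prove (b), divide $[0.1,0.9]^{2m}$ into $M\ge2N$ equal cubes with centers $\mathbf c_j$ and side $\delta\ge cN^{-1/(2m)}$. Fix a smooth, nonnegative, nonzero function $\psi$ supported inside $(-\frac12,\frac12)^{2m}$, and put

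$$g_j=c_2\delta^2\,\psi\big((\,\cdot-\mathbf c_j)/\delta\big).$$

For small $c_2$, every $g=\sum_j\theta_jg_j$ with $\theta\in\{0,1\}^M$ defines a member $y_\theta$ of the class.

The responses $y_\theta$ and $y_{\theta^j}$ differ by one on $U_j=\{G_0<t\le G_0+g_j\}$ and agree elsewhere. These sets are disjoint, and each has $\pi_1(U_j)=c\delta^{2m+2}$. Each run falls in at most one of them, so Lemma A.4(a) gives
$$\sum_j\mathrm{TV}(y_\theta,y_{\theta^j})\le N\le M/2.$$
By Lemma A.4(c), some member has $\int\mathrm{MSE}\,d\pi_1\ge c\delta^2\ge cN^{-1/m}$.

The last assertion of the theorem follows by comparing (a) and (b). □

## References

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: A survey. *Theoretical Computer Science*, 288(1):21–43, 2002.

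R. M. Castro and R. D. Nowak. Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 54(5):2339–2353, 2008.

S. Chatterjee, S. Goswami, and S. S. Mukherjee. A new approach to locally adaptive polynomial regression. arXiv:2412.19802, 2024.

H. Deng and C.-H. Zhang. Isotonic regression in multi-dimensional spaces and graphs. *The Annals of Statistics*, 48(6):3672–3698, 2020.

D. L. Donoho. CART and best-ortho-basis: A connection. *The Annals of Statistics*, 25(5):1870–1911, 1997.

E. N. Gilbert. Lattice theoretic properties of frontal switching functions. *Journal of Mathematics and Physics*, 33:57–67, 1954.

A. Goldenshluger and O. Lepski. Universal pointwise selection rule in multivariate function estimation. *Bernoulli*, 14(4):1150–1190, 2008.

A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics*, 6(2):135–170, 1997.

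G. Kerkyacharian, O. Lepski, and D. Picard. Nonlinear estimation in anisotropic multi-index denoising. *Probability Theory and Related Fields*, 121:137–170, 2001.

A. P. Korostelev and A. B. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

J. Lafferty and L. Wasserman. Rodeo: Sparse, greedy nonparametric regression. *The Annals of Statistics*, 36(1):28–63, 2008.

O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35(3):454–466, 1990.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30(3):307–358, 2007.

S. Mahalanabis and D. Štefankovič. Density estimation in linear time. In *Proceedings of the 21st Annual Conference on Learning Theory*, 2008.

A. Nemirovski. Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics*, volume 1738 of *Lecture Notes in Mathematics*. Springer, 2000.

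D. Ruppert and M. P. Wand. Multivariate locally weighted least squares regression. *The Annals of Statistics*, 22(3):1346–1370, 1994.

P. Salemi, B. L. Nelson, and J. Staum. Moving least squares regression for high-dimensional stochastic simulation metamodeling. Manuscript, Northwestern University, 2014.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
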